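# Exact Penalties for $N$ Objectives and the Connectivity of the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when a multiobjective problem and its penalized problem have the same local Pareto minimizers. The objectives are $C^2$, the ambient set is compact and convex in $R^n$, and the merit function is weakly convex, as the usual $\ell_p$ penalties of $C^2$ constraints are. The answer depends on the number $N$ of objectives. Under an error bound, a merit function is exact, uniformly over all problems with $N$ objectives, if and only if its infeasible stationary points have index at least $N$. If the feasible set is a neighborhood retract that is not $(N-2)$-connected, then every weakly convex merit function fails: one fixed objective map has infeasible strict local Pareto minimizers for arbitrarily large penalty parameters. For $C^2$ constraints with an error bound and a feasible set in the interior of the ambient set, this is the only obstruction, provided one may add at most five variables and multiply the constraints by a positive polynomial. Finally, under an error bound, making the penalty weights decision variables turns exactness for one objective into exactness for any number of objectives.

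**Key words:** exact penalty, multiobjective optimization, error bounds, weak convexity, Morse index, connectivity

**MSC2020 subject classification:** 90C29, 90C30, 49J52, 57R70

## 1 Introduction

Consider the multiobjective problem

$$(P)\qquad \text{“min”}\ f(x)\quad \text{s.t. } x\in C,$$

where $f=(f_1,\dots,f_N):R^n\to R^N$ and $C$ is a nonempty closed subset of a compact convex set $S\subset R^n$. A *merit function* is a continuous function $\psi:S\to[0,\infty)$ with zero set $C$. It defines the penalized problem

$$(P_\rho)\qquad \text{“min”}\ f(x)+\rho\psi(x)e\quad \text{s.t. } x\in S,\qquad e=(1,\dots,1).$$

When $C=\{x\in S: g(x)\le0,\ h(x)=0\}$, the standard choice is

$$\psi_1(x)=\|g(x)_+\|_1+\|h(x)\|_1. \tag{1}$$

Ye [21] stressed that a penalty method relies on the *reverse property*: minimizers of $(P_\rho)$ should solve $(P)$. She extended Clarke's exact penalty principle [2] to vector objectives and derived the reverse property for global minimizers from error bounds. For arbitrary local minimizers, her Theorem 5.4 treats one objective and assumes, following Di Pillo and Grippo [4], the extended Mangasarian–Fromovitz constraint qualification (EMFCQ) on all of $S$. Liuzzi, Lucidi and Rinaldi [11] treat several objectives under a condition of the same kind, and Dolgopolik [5] develops conditions based on the rate of steepest descent.

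These hypotheses exclude all infeasible stationary points of $\psi$. For Lipschitz objectives this is unavoidable, but for smooth objectives it is not. Take $S=[-2,2]$ and $\psi(x)=|x^2-1|$. The EMFCQ fails at $0$. Nevertheless, for one $C^2$ objective and large $\rho$, the penalized function is strictly concave near $0$, and the reverse property holds. For two objectives with $f_1'(0)f_2'(0)<0$, the infeasible point $0$ is a strict local Pareto minimizer for every $\rho$.

This raises two questions. How many objectives can a given merit function handle? Can a better description of the same feasible set handle more? We answer them for *weakly convex* merit functions, that is, those for which $\psi+\frac\alpha2\|\cdot\|^2$ is convex on $S$ for some $\alpha>0$. Every finite convex function of a $C^2$ map is weakly convex on $S$. So the class contains all $\ell_p$ penalties ($1\le p\le\infty$) and the usual penalties for conic constraints.

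For $f\in C^2(R^n,R^N)$, let $[f]$ be the maximum of $\|\nabla f_i(x)\|$ and $\|\nabla^2f_i(x)\|$ over all $i$ and all $x\in S$.

**Definition 1.1** *(i) $\psi$ is **$N$-exact** if there is $\kappa>0$ such that, for all $f\in C^2(R^n,R^N)$ and $\rho>\kappa[f]$, the problems $(P)$ and $(P_\rho)$ have the same local Pareto minimizers and the same local weak Pareto minimizers.*

*(ii) $\psi$ has **persistent spurious solutions for $N$ objectives** if there are one map $f\in C^2(R^n,R^N)$, parameters $\rho_j\to\infty$, and strict local Pareto minimizers $y_j$ of $(P_{\rho_j})$ with $\inf_j\psi(y_j)>0$.*

Property (ii) is a strong form of the failure of (i). We say that $\psi$ satisfies the *error bound* if, for some $\mu>0$,

$$\psi(x)\ge\mu\, d_C(x)\qquad\forall x\in S, \tag{2}$$

where $d_C$ is the distance to $C$. By compactness, this is equivalent to the local error bounds assumed in [21, Theorem 5.3].

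Theorem 3.1 answers the first question. Under (2), a weakly convex $\psi$ is $N$-exact if and only if all its infeasible stationary points have index at least $N$. Where $\psi$ is $C^2$ in the interior of $S$, the index is the number of negative eigenvalues of the Hessian.

The answer to the second question is topological. A space is *$k$-connected* if it is nonempty and every map from an $i$-sphere into it, $0\le i\le k$, extends to the ball. For $k=-1,0,1$ this means nonempty, path connected and simply connected, respectively.

**Theorem 1.1 (Topological obstruction)** *Suppose that $C$ is a retract of one of its neighborhoods in $R^n$ and is not $(N-2)$-connected. Then every weakly convex merit function for $C$ has persistent spurious solutions for $N$ objectives.*

No constraint qualification is assumed here. The retraction hypothesis holds, for example, for every compact semialgebraic set.

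**Theorem 1.2 (Exact penalty principle for $N$ objectives)** *Let $g,h$ be $C^2$, let $C=\{x\in S:g(x)\le0,\ h(x)=0\}\subset\operatorname{int}S$, and let $\psi_1$ satisfy (2). Put $k=\max\{3,6-n\}$. For every $N\ge1$ the following are equivalent.*

*(i) $C$ is $(N-2)$-connected.*

*(ii) There is a polynomial $\omega$, positive on $S\times[-1,1]^k$, such that*

$$\omega(x,z)\big(\|g(x)_+\|_1+\|h(x)\|_1+\|z\|_1\big)$$

*is an $N$-exact merit function for $C\times\{0\}$ on $S\times[-1,1]^k$.*

*One may take $k=0$ if $N=1$, or if $N\le n-3$ and $C$ has zero $(n-2)$-dimensional Hausdorff measure.*

The function in (ii) is the ordinary $\ell_1$ penalty of the equivalent system $\omega g\le0$, $\omega h=0$, $\omega z=0$. Thus one objective needs no topological hypothesis, two need a connected feasible set, three need a simply connected one, and so on. The theorem asserts existence only and gives no bound on the degree of $\omega$.

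The extra variables cannot always be omitted. A round circle in $R^3$ has a weakly convex $2$-exact merit function, and a knotted circle has none (Example 4.2). For orthogonality constraints we find the exact number of objectives that can be handled (Example 4.1). Section 6 gives an explicit modification of $(P_\rho)$ that avoids the obstruction.

Several ideas come from earlier work. Second-order Pareto conditions and their relation to Morse theory go back to Smale [17] and Wan [20]. It is known that the absence of nonoptimal stationary points restricts the topology of a set of minimizers; see [18] for connectedness and [1] for contractibility under the Polyak–Łojasiewicz inequality. Morse theory for $C^{1,1}$ functions at points of twice differentiability appears in Fu [7] and in Guerra and Tione [8]. The sufficiency in Theorem 1.2 rests on Wall's theorem [19] and on Smale's $h$-cobordism theorem [13]. To our knowledge, the relation between exactness, the number of objectives and connectivity is new.

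Throughout, $\|\cdot\|$ is the Euclidean norm, $B_s$ is the closed ball of radius $s$ about $0$, and $\mathcal H^d$ is Hausdorff measure. Vector inequalities are componentwise. For a symmetric matrix $X$, "$X\ge a$ on $E$" means $\langle Xd,d\rangle\ge a\|d\|^2$ for all $d\in E$. We fix a smooth function $\chi:R^n\to[0,1]$ supported in $B_1$ and equal to $1$ on $B_{1/2}$.

## 2 Preliminaries

From now on $\psi$ is a weakly convex merit function with modulus $\alpha>0$. We put $\varphi=\psi$ on $S$ and $\varphi=+\infty$ elsewhere.

### 2.1 Preliminary results for weakly convex functions

For background see [15]. A vector $p$ is a Fréchet subgradient of $\varphi$ at $x\in S$ if and only if

$$\varphi(y)\ge\varphi(x)+\langle p,y-x\rangle-\tfrac\alpha2\|y-x\|^2\qquad\forall y .$$

Hence the subdifferential $\partial\varphi$ has a closed graph. A point $x\in S$ is *stationary* if $0\in\partial\varphi(x)$, or equivalently if $\psi'(x;y-x)\ge0$ for all $y\in S$. The *second-order subjet* $J\varphi(x)$ consists of the pairs $(p,X)$, with $X$ symmetric, such that

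$$\varphi(x+d)\ge\varphi(x)+\langle p,d\rangle+\tfrac12\langle Xd,d\rangle+o(\|d\|^2).$$

For such a pair, $p\in\partial\varphi(x)$.

The following consequences of the error bound are standard; compare [3] for (i).

**Lemma 2.1** *Assume (2).*

*(i) If $x\in S$, $d_C(x)\le\mu/\alpha$ and $c$ is a nearest point to $x$ in $C$, then*

$$\psi(x+t(c-x))\le\psi(x)-\tfrac\mu2\,t\,d_C(x)\qquad\forall t\in[0,1].$$

*(ii) Every $x\in R^n$ with $d_C(x)<\mu/\alpha$ has a unique nearest point in $C$.*

**Proof.** Write $d=d_C(x)$.

(i) Weak convexity bounds the left side by $(1-t)\psi(x)+\frac\alpha2td^2\le\psi(x)-t\mu d+\frac\mu2td$.

(ii) Suppose two nearest points are at distance $2a>0$, and let $z$ be their midpoint. Then $\mu d_C(z)\le\psi(z)\le\alpha a^2/2$. Also $\|x-z\|=(d^2-a^2)^{1/2}\le d-a^2/(2d)$. The inequality $d\le\|x-z\|+d_C(z)$ now gives $d\ge\mu/\alpha$. ■

The set $C$ has *positive reach* if, for some $r>0$, every point of $O=\{d_C<r\}$ has a unique nearest point $\pi(x)\in C$. In that case put $T=O\setminus C$. By Federer [6, Theorem 4.8], the map $\pi$ is continuous and $d_C$ is $C^1$ on $T$, with $\nabla d_C(x)=(x-\pi(x))/d_C(x)$. Moreover, $\pi$ is constant on each *normal segment* $\{\pi(x)+s\nabla d_C(x):0<s<r\}$. So $O$ deformation retracts onto $C$, and the normal segments identify $T$ with $\{d_C=r/2\}\times(0,r)$. Decreasing $r$ does not change the homotopy type of the pair $(R^n\setminus C,T)$.

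Fix $0<\lambda<1/\alpha$ and consider the Moreau envelope

$$u(x)=\min_y\Big\{\varphi(y)+\frac1{2\lambda}\|x-y\|^2\Big\}.$$

It is differentiable with a Lipschitz gradient, and the minimum is attained exactly at $y=x-\lambda\nabla u(x)$. Clearly $u^{-1}(0)=C$, $u\ge d_S^2/(2\lambda)$ and $\|\nabla u\|\ge d_S/\lambda$. Where $\nabla u$ is differentiable, we write $\nabla^2u$ for its derivative, which is symmetric.

**Lemma 2.2** *Let $\nabla u$ be differentiable at $x$, and put $y=x-\lambda\nabla u(x)$. Then*

$$(\nabla u(x),\nabla^2u(x))\in J\varphi(y),\qquad \psi(y)=u(x)-\tfrac\lambda2\|\nabla u(x)\|^2.$$

**Proof.** We have $\varphi(y+d)\ge u(x+d)-\|x-y\|^2/(2\lambda)$, with equality at $d=0$. Expand $u$ to second order at $x$. ■

### 2.2 Preliminary results for multiobjective problems

A point $\bar x\in A$ is a *local weak Pareto minimizer* of $F$ on $A$ if no $x\in A$ near $\bar x$ has $F(x)<F(\bar x)$. It is a *local Pareto minimizer* if no such $x$ has $F(x)\le F(\bar x)$ and $F(x)\ne F(\bar x)$. It is a *strict* local Pareto minimizer if no such $x\neq\bar x$ has $F(x)\le F(\bar x)$.

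Part (i) of the next lemma is the argument of [2] and [21, Theorem 4.2].

**Lemma 2.3** *Assume (2), and let $\rho>4[f]/\mu$ and $w\ge e/2$.*

*(i) If $y\in S\setminus C$ and $c$ is a nearest point to $y$ in $C$, then $f(c)<f(y)+\rho\psi(y)w$. Moreover, $\|c-\bar x\|\le2\|y-\bar x\|$ for every $\bar x\in C$.*

*(ii) No $x\in S$ with $0<d_C(x)\le\mu/\alpha$ is a local weak Pareto minimizer of $f+\rho\psi w$ on $S$.*

*In particular, a point of $C$ is a local (weak) Pareto minimizer of $(P)$ if and only if it is one of $(P_\rho)$.*

**Proof.** Each $f_i$ is Lipschitz of rank $[f]$ on $S$. So (i) follows from (2) and the triangle inequality, and (ii) follows from Lemma 2.1(i). By (i), an infeasible point near $\bar x\in C$ that dominates $\bar x$ in $(P_\rho)$ yields a feasible point near $\bar x$ that strictly dominates it in $(P)$. The two objectives agree on $C$, so the last assertion follows. ■

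The next lemma shows that $N$ objectives can hide $N-1$ directions of negative curvature.

**Lemma 2.4** *For each subspace $E\subset R^n$ of codimension at most $N-1$ there is an $N\times n$ matrix $A_E$, with rows of norm at most $1$, having the following property. Let $\Phi:R^n\to(-\infty,\infty]$ and $(0,X)\in J\Phi(x)$, with $X$ positive definite on $E$. Then, for every $\tau>0$, the point $x$ is a strict local Pareto minimizer of $y\mapsto\Phi(y)e+\tau A_Ey$ on $\operatorname{dom}\Phi$.*

**Proof.** Let $a_1,\dots,a_k$ be an orthonormal basis of $E^\perp$. Take as rows these vectors, the vector $-(a_1+\dots+a_k)/n$, and zeros. Then $\max_i(A_Ed)_i\ge\delta\operatorname{dist}(d,E)$ for some $\delta>0$.

For large $\Lambda$, the quadratic form $\frac12\langle Xd,d\rangle+\Lambda\operatorname{dist}(d,E)^2$ is positive definite. For small $d$ we have $\tau\delta\operatorname{dist}(d,E)\ge\Lambda\operatorname{dist}(d,E)^2$. Hence $\Phi(x+d)-\Phi(x)+\tau\max_i(A_Ed)_i>0$ for all small $d\ne0$. ■

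### 2.3 Preliminary results from Morse theory

A pair of spaces $(A,A')$ is *$k$-connected* if every map $(D^i,\partial D^i)\to(A,A')$, $0\le i\le k$, can be deformed through maps of pairs to a map into $A'$. Here $D^i$ is the $i$-dimensional disk. We use [9] for basic homotopy theory.

Let $W$ be a compact smooth $n$-manifold whose boundary is the disjoint union of closed manifolds $\partial_0W$ and $\partial_1W$. A *Morse function on $W$* is a smooth function $W\to[0,1]$ that equals $i$ exactly on $\partial_iW$ and has only nondegenerate, interior critical points. We use the following published results.

**Theorem 2.1** *(i) ([12, §3]) Let $v:R^n\to R$ be smooth and coercive, with finitely many critical points, all nondegenerate. Let $t$ be a regular value. If all critical points in $\{v>t\}$ have index at least $N$, then $\{v\ge t\}$ is obtained from $\{v=t\}$, up to homotopy equivalence relative to $\{v=t\}$, by attaching cells of dimension at least $N$.*

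*(ii) ([19, Theorem 3]; [13, Theorem 8.1] for $N=1$) Let $(W,\partial_0W)$ be $(N-1)$-connected, where $N=1$ or $N\le n-3$. Then $W$ has a Morse function all of whose critical points have index at least $N$.*

*(iii) ([13, Theorem 9.1]) Let $n\ge6$, let $W,\partial_0W,\partial_1W$ be simply connected, and let $H_*(W,\partial_0W)=0$. Then $W$ has a Morse function without critical points.*

**Lemma 2.5** *Let $v_0\in C^1(R^n)$ have finitely many critical points, at each of which $\nabla v_0$ is differentiable with a nonsingular derivative. Then $v_0$ is a uniform limit of $C^\infty$ functions with the same critical points and the same Hessians at these points.*

**Proof.** Near a critical point $z$, write $v_0=Q+R_0$, where $Q$ is the second-order Taylor polynomial. Then $R_0=o(\|x-z\|^2)$, $\nabla R_0=o(\|x-z\|)$, and $\|\nabla Q\|\ge\delta\|x-z\|$ for some $\delta>0$.

On $z+B_s$ replace $v_0$ by $Q+(1-\chi((x-z)/s))R_0$. For small $s$, the new gradient differs from $\nabla Q$ by at most $\frac\delta2\|x-z\|$, so no critical point is created. The resulting function is quadratic near each critical point. Away from these points, mollify it using a partition of unity, keeping the error in the gradient pointwise smaller than the norm of the gradient. ■

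## 3 Exact penalization for a given merit function

**Definition 3.1 (Index)** *The index of a stationary point $\bar x$ is the least integer $k\geq 0$ for which there are points $x_j\to\bar x$, pairs $(p_j,X_j)\in J\varphi(x_j)$ with $p_j\to0$, positive numbers $\varepsilon_j\to0$, and subspaces $E_j$ of codimension at most $k$, such that $X_j\ge-\varepsilon_j$ on $E_j$.*

The index is at most $n$, since $(0,-\alpha I)\in J\varphi(\bar x)$. Proposition 3.1 below computes it from the constraints.

**Theorem 3.1 (Index criterion)** *Let $\psi$ be a weakly convex merit function satisfying (2). Then $\psi$ is $N$-exact if and only if every stationary point in $S\setminus C$ has index at least $N$.*

**Proof.** Suppose that a stationary point $\bar x\notin C$ has index at most $N-1$. With the data of Definition 3.1, put

$$f^j(y)=\big(-\langle p_j,y\rangle+\varepsilon_j\|y-x_j\|^2\big)e+\varepsilon_jA_{E_j}y .$$

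By Lemma 2.4, $x_j$ is a strict local Pareto minimizer of $f^j+\psi e$ on $S$. Since $[f^j]\to0$ and $x_j\notin C$ for large $j$, the function $\psi$ is not $N$-exact.

Conversely, suppose that $\psi$ is not $N$-exact. By Lemma 2.3, for all large $j$ there are $f^j$, $\rho_j>j[f^j]$, and a local weak Pareto minimizer $x_j$ of $f^j+\rho_j\psi e$ on $S$ with $d_C(x_j)>\mu/\alpha$. Along a subsequence, $x_j\to\bar x\notin C$.

Fix $j$ and put $F_i=(f_i^j-f_i^j(x_j))/\rho_j$, so that $[F]\le1/j$. Then $x_j$ is a local minimizer of $\varphi+\max_iF_i$. It becomes a strict one after adding $\|\cdot-x_j\|^2/j$. Define

$$\theta(y)=\frac1\beta\log\sum_{i=1}^N\exp(\beta F_i(y))+\frac1j\|y-x_j\|^2 .$$

The first term converges uniformly to $\max_iF_i$ as $\beta\to\infty$. So for large $\beta$, the function $\varphi+\theta$ has a local minimizer $y_j\in S$ with $\|y_j-x_j\|\le1/j$. Consequently

$$(-\nabla\theta(y_j),-\nabla^2\theta(y_j))\in J\varphi(y_j),\qquad\|\nabla\theta(y_j)\|\le3/j .$$

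For suitable weights $t_i>0$ with sum $1$, and with all derivatives taken at $y_j$,

$$\langle\nabla^2\theta\, d,d\rangle=\sum_it_i\langle\nabla^2F_i\,d,d\rangle+\frac2j\|d\|^2+\beta\Big[\sum_it_i\langle\nabla F_i,d\rangle^2-\Big(\sum_it_i\langle\nabla F_i,d\rangle\Big)^2\Big].$$

The bracket vanishes on $E_j=\{d:\langle\nabla F_1,d\rangle=\dots=\langle\nabla F_N,d\rangle\}$, which has codimension at most $N-1$. Thus $-\nabla^2\theta(y_j)\ge-3/j$ on $E_j$. Since $\partial\varphi$ has a closed graph, $\bar x$ is stationary, and its index is at most $N-1$. ■

Under the EMFCQ on $S$, the function $\psi_1$ has no infeasible stationary points. This is the extreme case $N>n$ of the criterion.

We next compute the index for composite functions of the type studied by Shapiro [16]. Write $\sigma_Y(v)=\sup_{y\in Y}\langle y,v\rangle$.

**Proposition 3.1** *Suppose that $\varphi=c_0+\sigma_Y\circ c$ near a stationary point $\bar x$. Here $c_0$ and $c$ are $C^2$, $c(\bar x)=0$, $Dc(\bar x)$ is surjective, and $Y$ is closed and convex with nonempty interior. The term $\sigma_Y\circ c$ may be absent. Then there is a unique $\bar y\in Y$ for which $L=c_0+\langle\bar y,c\rangle$ satisfies $\nabla L(\bar x)=0$. The index of $\bar x$ is the number of negative eigenvalues of the quadratic form $\nabla^2L(\bar x)$ on $\ker Dc(\bar x)$.*

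**Proof.** Choose $C^2$ coordinates $x=\Theta(v,w)$ with $\Theta(0,0)=\bar x$ and $c(\Theta(v,w))=v$. In these coordinates, stationarity says that $\nabla_w(c_0\circ\Theta)(0,0)=0$ and $-\nabla_v(c_0\circ\Theta)(0,0)\in Y$. This gives $\bar y$. Let $k$ be the number of negative eigenvalues in the statement.

*The index is at least $k$.* Put $\ell=L\circ\Theta$. Since $\nabla L(\bar x)=0$, the matrix $\nabla_{ww}^2\ell(0,0)$ is negative definite on some $k$-dimensional subspace $V$. Let $(p_j,X_j)\in J\varphi(x_j)$, where $x_j=\Theta(v_j,w_j)\to\bar x$ and $p_j\to0$. Put $M_j=D_w\Theta(v_j,w_j)$.

The functions $\varphi(\Theta(v_j,\cdot))$ and $\ell(v_j,\cdot)$ differ by a constant. The subjet inequality therefore gives

$$\langle X_jM_jd,M_jd\rangle\le\langle\nabla^2_{ww}\ell(v_j,w_j)d,d\rangle+O(\|p_j\|)\|d\|^2 .$$

Hence $X_j\le-\delta$ on $M_jV$, for some $\delta>0$ and all large $j$. The space $M_jV$ meets every subspace of codimension less than $k$ nontrivially, which proves the claim.

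*The index is at most $k$.* Let $Y$ contain the ball of radius $\delta$ about $y^\circ$. For $0<\varepsilon<1$ put $y_\varepsilon=\bar y+\varepsilon(y^\circ-\bar y)$ and $L_\varepsilon=c_0+\langle y_\varepsilon,c\rangle$. Then $\varphi\ge L_\varepsilon+\varepsilon\delta\|c\|$ near $\bar x$, with equality at $\bar x$. So for every $\Lambda>0$,

$$\big(\nabla L_\varepsilon(\bar x),\ \nabla^2L_\varepsilon(\bar x)+\Lambda Dc(\bar x)^TDc(\bar x)\big)\in J\varphi(\bar x).$$

Let $E$ be the orthogonal complement in $R^n$ of the negative eigenspace of the restricted form. It has codimension $k$, and $\nabla^2L(\bar x)\ge0$ on $E\cap\ker Dc(\bar x)$. Thus $\nabla^2L(\bar x)+\Lambda Dc(\bar x)^TDc(\bar x)\ge-\varepsilon$ on $E$ for large $\Lambda$. The derivatives of $L_\varepsilon-L$ at $\bar x$ are $O(\varepsilon)$, so letting $\varepsilon\to0$ proves the claim. ■

**Remark 3.1** For $\psi_1$ with $C^2$ data, the proposition applies at any stationary $\bar x\in\operatorname{int}S$ where the constraints that vanish have linearly independent gradients. These constraints form $c$. The set $Y$ is a product of intervals $[0,1]$ and $[-1,1]$, and $c_0$ is the signed sum of the violated constraints. Active $C^2$ inequalities describing $S$ can be included in $c$, with factors $[0,\infty)$ in $Y$.

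## 4 Exact penalization and the topology of the feasible set

In this section the error bound is not assumed, except where it is verified in the examples. The proof of Theorem 3.1 used a sequence of objectives. For Theorem 1.1 we need a single objective that defeats arbitrarily large penalty parameters, although the stationary points of $\psi$ may be very degenerate. The next lemma provides it.

For $t>0$, let $G(t)$ be the measurable set of points $x$ such that $u(x)\ge t$ and $\nabla^2u(x)$ exists, is nonsingular, and has at most $N-1$ negative eigenvalues.

**Lemma 4.1** *Suppose that, for some $t>0$, the set $\nabla u(G(t))$ contains almost every point of a ball about $0$. Then $\psi$ has persistent spurious solutions for $N$ objectives.*

**Proof.** Write $G=G(t)$, and let $Z$ be the compact set $\{z\in\operatorname{cl}G:\nabla u(z)=0\}$. Whenever $x_j\in G$ and $\nabla u(x_j)\to0$, we write

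$$p_j=\nabla u(x_j),\qquad X_j=\nabla^2u(x_j),\qquad y_j=x_j-\lambda p_j .$$

By Lemma 2.2, $(p_j,X_j)\in J\varphi(y_j)$, and $\psi(y_j)\ge t/2$ for large $j$. It suffices to make such points $y_j$ strict local Pareto minimizers for one $f$ and some $\rho_j\to\infty$.

*Case 1: there are $z\in Z$ and $x_j\in G\setminus\{z\}$ with $x_j\to z$ and $\|p_j\|=o(\|x_j-z\|)$.*

Put $r_j=\|y_j-z\|/4$. Then $r_j>0$ for large $j$, $r_j\to0$, and $\|p_j\|=o(r_j)$. The matrices $X_j$ are bounded. Passing to a subsequence, we may assume that $X_j\to X$, that the balls $y_j+B_{r_j}$ are disjoint, and that

$$r_j\le1,\qquad \|p_j\|/r_j+\|X_j-X\|\le4^{-j}. \tag{3}$$

The limit $X$ has at most $N-1$ negative eigenvalues. So $X\ge0$ on a subspace $E$ of codimension at most $N-1$. Define

$$f_0(y)=\sum_j\chi\Big(\frac{y-y_j}{r_j}\Big)\Big(-2^j\langle p_j,y-y_j\rangle+2^{-j}\|y-y_j\|^2\Big).$$

By (3), the $j$th term has $C^2$ norm $O(2^{-j})$, so $f_0$ is $C^2$. Moreover,

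$$(0,\ 2^jX_j+2^{1-j}I)\in J(f_0+2^j\varphi)(y_j),$$

and this matrix is at least $2^{-j}$ on $E$. By Lemma 2.4 we may take $f(y)=f_0(y)e+A_Ey$ and $\rho_j=2^j$.

*Case 2: there is no such sequence.*

Then each $z\in Z$ has an open neighborhood and a constant $\delta_z>0$ such that $\|\nabla u(x)\|\ge\delta_z\|x-z\|$ for all $x\in G$ in that neighborhood. Finitely many of these neighborhoods cover $Z$. By compactness, they also cover $G_s=\{x\in G:\|\nabla u(x)\|\le s\}$ for all small $s$. So $G_s$ lies in a fixed number of balls of radius $O(s)$. Thus there is $b>0$ with

$$\operatorname{vol}G_s\le b\operatorname{vol}B_s\qquad\text{for all small }s .$$

Let $G'=\{x\in G:|\det\nabla^2u(x)|\ge1/(2b)\}$. The area formula gives $\operatorname{vol}\nabla u(G_s\setminus G')\le\frac12\operatorname{vol}B_s$. The hypothesis of the lemma then implies

$$\operatorname{vol}\big(\nabla u(G')\cap B_s\big)\ge\tfrac12\operatorname{vol}B_s\qquad\text{for all small }s. \tag{4}$$

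The Hessians at points of $G'$ lie in a compact set of nonsingular symmetric matrices with at most $N-1$ negative eigenvalues. Each such matrix is positive definite on some subspace of codimension at most $N-1$, and all nearby matrices are positive definite on the same subspace. Hence finitely many subspaces, say $l$ of them, serve for all of $G'$.

By (4), there are one such subspace $E$ and numbers $s_j\downarrow0$ for which the sets

$$Q_j=\{q\in B_1:\ s_jq=\nabla u(x)\text{ for some }x\in G'\text{ with }\nabla^2u(x)\text{ positive definite on }E\}$$

have volume at least $\operatorname{vol}B_1/(2l)$. These sets are measurable, since Lipschitz maps of $R^n$ preserve Lebesgue measurability. As $B_1$ has finite volume, some $q$ belongs to infinitely many $Q_j$. Let $x_j$ be corresponding points, so that $p_j=s_jq$. By Lemma 2.4 we may take $f(y)=-\langle q,y\rangle e+A_Ey$ and $\rho_j=1/s_j$. ■

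**Theorem 4.1 (Necessary connectivity)** *Suppose that $C$ has a weakly convex merit function without persistent spurious solutions for $N$ objectives.*

*(i) Every neighborhood of $C$ in $R^n$ contains a compact neighborhood $U$ of $C$ such that $(R^n,U)$ and $(R^n\setminus C,U\setminus C)$ are $(N-1)$-connected.*

*(ii) If $C$ has positive reach, then $(R^n\setminus C,T)$ is $(N-1)$-connected.*

**Proof.** (i) The function $u$ is coercive with zero set $C$. So we can choose $t>0$ such that $\{u\le4t\}$ lies in the given neighborhood.

By Rademacher's theorem and the area formula, almost every $p$ has the following property: $\nabla^2u(x)$ exists and is nonsingular at every $x$ with $\nabla u(x)=p$. By Lemma 4.1, there are arbitrarily small such $p$ outside $\nabla u(G(t))$. Since $u$ grows quadratically, we can choose one with

$$|\langle p,x\rangle|\le\tfrac18\max\{u(x),t\}\qquad\forall x .$$

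The critical points of $v_0=u-\langle p,\cdot\rangle$ are isolated and form a compact set, so there are finitely many. Those in $\{u\ge t\}$ have at least $N$ negative Hessian eigenvalues, because $p\notin\nabla u(G(t))$.

Lemma 2.5 gives a smooth coercive function $v$ with the same critical points and Hessians, and with $|v-v_0|<t/2$. Then $v<2t$ on $\{u\le t\}$, and $v>3t$ on $\{u\ge4t\}$. Take a regular value $t'\in(2t,3t)$ and put $U=\{v\le t'\}$. We have

$$\{u\le t\}\subset\operatorname{int}U,\qquad U\subset\{u<4t\},$$

and all critical points outside $U$ have index at least $N$. By Theorem 2.1(i), $R^n$ is obtained from $U$, and $R^n\setminus C$ from $U\setminus C$, by attaching cells of dimension at least $N$, up to homotopy. This proves (i).

(ii) Take $U\subset O$ as in (i). Consider a map $(D^i,\partial D^i)\to(R^n\setminus C,T)$ with $i\le N-1$. Slide its boundary along normal segments into $U\setminus C$, and extend this homotopy to $D^i$. By (i), the resulting map can be deformed into $U\setminus C\subset T$. ■

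**Proof of Theorem 1.1.** Suppose that some weakly convex merit function has no persistent spurious solutions for $N$ objectives. Take $U$ as in Theorem 4.1(i), inside a neighborhood that retracts onto $C$. Since $R^n$ is contractible, the exact homotopy sequence of $(R^n,U)$ shows that $U$ is $(N-2)$-connected. So is its retract $C$, a contradiction. ■

**Example 4.1 (Orthogonality constraints)** Let $C=\{X\in R^{m\times p}:X^TX=I\}$ with $p\le m$. Let $S$ be the Frobenius ball about $0$ of radius $R>\sqrt p$. We claim that *$C$ has a weakly convex $N$-exact merit function if and only if $N\le m-p+1$, and that $\psi(X)=\|X^TX-I\|_F$ is then one.*

The Stiefel manifold $C$ is not $(m-p)$-connected. Indeed, it is disconnected if $p=m$, and otherwise $\pi_{m-p}(C)$ is $\mathbb Z$ or $\mathbb Z/2$. Theorem 1.1 therefore excludes $N\ge m-p+2$.

For the converse, let $\sigma_i$ be the singular values of $X$. Then $\psi^2=\sum(\sigma_i^2-1)^2\ge\sum(\sigma_i-1)^2=d_C^2$, so (2) holds. The function $q=\psi^2/4$ has gradient $X(X^TX-I)$. On $\partial S$ we have $\langle\nabla q(X),X\rangle\ge R^4/p-R^2>0$, so there are no stationary points there.

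At an infeasible stationary point, therefore, all $\sigma_i$ lie in $\{0,1\}$ and $X$ has rank $k<p$. If $X^TD=0$ and $DX^T=0$, then $\nabla^2q(X)(D,D)=-\|D\|_F^2$. These matrices $D$ form a space of dimension $(m-k)(p-k)\ge m-p+1$. Proposition 3.1 and Theorem 3.1 complete the proof of the claim.

**Example 4.2 (Knots)** On $S=B_2\subset R^3$, the function $|x_1^2+x_2^2-1|+|x_3|$ satisfies (2). Its only infeasible stationary point is $0$, which has index $2$. So this merit function for the round circle is $2$-exact.

Now let $C\subset R^3$ be any smooth simple closed curve with a weakly convex $2$-exact merit function. By Theorem 4.1(ii), $\pi_1(T)=\mathbb Z^2$ maps onto $\pi_1(R^3\setminus C)$. The knot group is then abelian, hence infinite cyclic, and $C$ is unknotted by [14]. Thus a knotted curve has no such merit function, although it is connected.

## 5 Exact penalty principle for smooth constraint systems

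In this section $g,h$ are $C^2$ on $R^n$, the function $\psi=\psi_1$ satisfies (2), and $C\subset\operatorname{int}S$. By Lemma 2.1, $C$ has positive reach. We fix $r\le\mu/\alpha$ so small that $\operatorname{cl}O\subset\operatorname{int}S$.

We first construct a compact manifold that models the infeasible region. Mollifying $d_C$ gives a smooth function $b$ with $|b-d_C|<r/16$ and

$$\langle\nabla b,\nabla d_C\rangle>0\quad\text{on }\{r/8\le d_C\le7r/8\}. \tag{5}$$

Then $U=\{b\le r/2\}\subset O$ is a compact neighborhood of $C$ with smooth boundary. Each normal segment crosses $\partial U$ exactly once, transversally.

Choose a smooth convex body $S'\subset\operatorname{int}S$ with $U\subset\operatorname{int}S'$. After a translation, $0\in\operatorname{int}S'$. Let $\gamma$ be the gauge of $S'$, and put

$$W=S'\setminus\operatorname{int}U,\qquad\partial_0W=\partial U,\qquad\partial_1W=\partial S'.$$

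Retracting along normal segments and along rays from $0$ shows that the inclusions

$$\partial U\subset T,\qquad W\subset R^n\setminus C \tag{6}$$

are homotopy equivalences.

**Lemma 5.1** *If $W$ has a Morse function all of whose critical points have index at least $N$, then $\omega\psi_1$ is $N$-exact for some polynomial $\omega$ that is positive on $S$.*

**Proof.** Add $r/2$ to the Morse function and adjust it in collars of $\partial W$. It then extends to a smooth function $v$ on $R^n$ such that

$$v=b\ \text{ on }U,\qquad v>r/2\ \text{ off }U,\qquad v=\gamma+r/2\ \text{ off }\operatorname{int}S' .$$

The critical points of $v$ outside $U$ are those of the given Morse function.

The function $\psi$ is $C^2$ outside the boundaries of the open sets $\{g_i>0\}$ and $\{h_i\ne0\}$, hence on a dense open set. Composing $v$ with a diffeomorphism supported in $\operatorname{int}W$, we move these critical points into that set. Choose small closed balls about them in $\operatorname{int}W$, with union $K$. We may assume that $\psi$ is $C^2$ near $K$ and that, throughout each ball, $\nabla^2v$ is negative definite on a fixed $N$-dimensional subspace.

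Let $\eta:R\to R$ be smooth and nondecreasing, with $\eta(s)=0$ for $s\le r/4$ and $\eta(s)=s$ for $s\ge r/2$. Fix $\varepsilon\in(0,1)$ with $\varepsilon\max_S\psi<\mu/2$. Given $\Lambda>0$, the $C^2$ Weierstrass theorem provides a polynomial $\omega$, positive on $S$, such that the gradient and Hessian of $\log\omega-\Lambda\,\eta\circ v$ have norm at most $\varepsilon$ on $S$.

The function $\omega\psi$ is the $\ell_1$ penalty of $\omega g$ and $\omega h$. It is weakly convex and satisfies an error bound. At an infeasible stationary point $x$ of $\omega\psi$, every feasible unit direction $d$ for $S$ satisfies

$$\psi'(x;d)+\psi(x)\big(\Lambda\langle\nabla(\eta\circ v)(x),d\rangle+\varepsilon\big)\ge0. \tag{7}$$

We consider three regions.

*The region $U\setminus C$.* Take $d=-\nabla d_C(x)$. Lemma 2.1(i) gives $\psi'(x;d)\le-\mu/2$. Either $\eta'(b(x))=0$ or (5) applies, so $\langle\nabla(\eta\circ v)(x),d\rangle\le0$. Thus (7) fails.

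*The region $S\setminus(U\cup K)$.* Take $d=-\nabla v(x)/\|\nabla v(x)\|$ if $x\in S'$, and $d=-x/\|x\|$ otherwise. These directions are feasible. On this region $\langle\nabla v(x),d\rangle\le-\delta$ and $\psi(x)\ge\delta$, for some $\delta>0$ independent of $\Lambda$. Since $\psi$ is Lipschitz on $S$, (7) fails for large $\Lambda$.

*The region $K$.* Here $\nabla^2\log(\omega\psi)=\Lambda\nabla^2v+O(1)$, uniformly in $\Lambda$. For large $\Lambda$ this matrix has at least $N$ negative eigenvalues. At a stationary point, $\nabla^2(\omega\psi)$ is a positive multiple of it.

For large $\Lambda$, therefore, every infeasible stationary point of $\omega\psi$ lies in $K$ and has index at least $N$, by Proposition 3.1. Theorem 3.1 completes the proof. ■

**Theorem 5.1 (Exact penalization in the original variables)** *Under the assumptions of this section, let $N=1$ or $N\le n-3$. The following are equivalent.*

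*(i) Some weakly convex merit function for $C$ has no persistent spurious solutions for $N$ objectives.*

*(ii) $\omega\psi_1$ is $N$-exact for some polynomial $\omega$ that is positive on $S$.*

*(iii) The pair $(R^n\setminus C,T)$ is $(N-1)$-connected.*

*These statements always hold when $N=1$. When $N\le n-3$ and $\mathcal H^{n-2}(C)=0$, they hold if and only if $C$ is $(N-2)$-connected.*

**Proof.** Clearly (ii) implies (i), and (i) implies (iii) by Theorem 4.1. If (iii) holds, then $(W,\partial U)$ is $(N-1)$-connected by (6). Theorem 2.1(ii) and Lemma 5.1 then give (ii).

For $N=1$, statement (iii) holds because the segment from any point of $R^n\setminus C$ to a nearest point of $C$ enters $T$ before it meets $C$.

Now let $N\le n-3$ and $\mathcal H^{n-2}(C)=0$. By Theorem 1.1, (i) implies that $C$ is $(N-2)$-connected.

For the converse, let $V$ be open and let $\zeta:D^i\to V$ be smooth, with $i\le2$. Then $\mathcal H^n(C\times D^i)=0$, so its Lipschitz image $C-\zeta(D^i)$ is a null set. Hence arbitrarily small translates of $\zeta$ avoid $C$. It follows that $(V,V\setminus C)$ is $2$-connected. Taking $V=R^n$ and $V=O$, we obtain

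$$R^n\setminus C\text{ is simply connected},\qquad\pi_i(T)\cong\pi_i(C)\quad(i=0,1). \tag{8}$$

Excision gives

$$H_i(R^n\setminus C,T)\cong H_i(R^n,O)\cong\widetilde H_{i-1}(C). \tag{9}$$

Suppose that $C$ is $(N-2)$-connected. For $N=2$, (iii) follows from (8). For $N\ge3$, the space $T$ is simply connected and the groups in (9) vanish for $i\le N-1$. The relative Hurewicz theorem then gives (iii). ■

**Proof of Theorem 1.2.** The set $C\times\{0\}$ has positive reach, so (ii) implies (i) by Theorem 1.1.

Assume (i). The enlarged system $g(x)\le0$, $h(x)=0$, $z=0$ satisfies the assumptions of this section in dimension $n'=n+k\ge6$. Since $n'-2>n$, its feasible set has zero $\mathcal H^{n'-2}$ measure. If $N\le n$, then $N\le n'-3$, and Theorem 5.1 gives (ii).

If $N>n$, then $C$ is $(n-1)$-connected. It is homotopy equivalent to the open set $O\subset R^n$, so $H_i(C)=0$ for $i\ge n$. By the Hurewicz and Whitehead theorems, $C$ is contractible; for $n=1$ it is an interval. Now apply (6), (8) and (9) to the enlarged system. Their derivation did not involve $N$. They show that its manifold $W$ satisfies the hypotheses of Theorem 2.1(iii), and Lemma 5.1 gives (ii).

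The assertions about $k=0$ are contained in Theorem 5.1. ■

## 6 Exact penalization with variable weights

The obstruction concerns penalties that add the same weakly convex term to all objectives. Fixed positive weights do not help, since they only rescale the $f_i$. Variable weights do. Let $D=\{w\in R^N:\|w-e\|\le1/2\}$ and consider

$$(\widetilde P_\rho)\qquad\text{“min”}\ f(x)+\rho\psi(x)w\quad\text{s.t. }(x,w)\in S\times D.$$

An auxiliary variable was used in a scalar penalty by Huyer and Neumaier [10], for the different purpose of obtaining smoothness.

**Theorem 6.1 (Exact penalization for any number of objectives)** *Let $\psi$ be a weakly convex merit function that satisfies (2) and is $1$-exact. For every $N$ there is $\kappa>0$ with the following property. If $f\in C^2(R^n,R^N)$ and $\rho>\kappa[f]$, then $(x,w)\in S\times D$ is a local (weak) Pareto minimizer of $(\widetilde P_\rho)$ if and only if $x$ is a local (weak) Pareto minimizer of $(P)$.*

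**Proof.** For $x\in C$ and $\kappa\ge4/\mu$, the equivalence follows from Lemma 2.3(i), since $w\ge e/2$ on $D$. It remains to exclude local weak Pareto minimizers with $x\notin C$.

Suppose that no $\kappa$ excludes them. Dividing by $\rho$, we obtain maps $F^j$ with $[F^j]\to0$ and local weak Pareto minimizers $(x_j,w_j)$ of $F^j(x)+\psi(x)w$ with $x_j\notin C$. By Lemma 2.3(ii), we may assume that $x_j\to\bar x\notin C$.

Since $\psi(x_j)>0$ and $D$ is convex, no $w\in D$ satisfies $w<w_j$. By separation, $w_j=e-\nu_j/2$ for a unit vector $\nu_j\ge0$. Along a subsequence, $\nu_j\to\bar\nu$ and $w_j\to\bar w=e-\bar\nu/2$.

Define $\Gamma(a,\tau)=\|a/\tau-e\|^2-\frac14$ for $a\in R^N$ and $\tau>0$. At the point $(\psi(\bar x)\bar w,\psi(\bar x))$ we have $\Gamma=0$ and

$$\frac{\partial\Gamma}{\partial\tau}=\frac{\langle\bar\nu,\bar w\rangle}{\psi(\bar x)}\ge\frac1{2\psi(\bar x)}>0 .$$

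By the implicit function theorem there is a smooth function $\Upsilon$ such that, near this point, $\Gamma(a,\tau)$ has the same sign as $\tau-\Upsilon(a)$. Put

$$a_j(y)=\psi(x_j)w_j+F^j(x_j)-F^j(y).$$

We claim that $\Gamma(a_j(y),\psi(y))\ge0$ for all $y\in S$ near $x_j$. Otherwise, for some $y$ arbitrarily close to $x_j$, the vector $w=a_j(y)/\psi(y)$ lies in $\operatorname{int}D$ and is close to $w_j$. The pair $(y,w)$ has the same objective vector as $(x_j,w_j)$. Decreasing every component of $w$ slightly then contradicts local weak Pareto minimality.

For large $j$ it follows that $\psi\ge\Upsilon\circ a_j$ on $S$ near $x_j$, with equality at $x_j$. The gradient and Hessian of $\Upsilon\circ a_j$ at $x_j$ therefore form an element of $J\varphi(x_j)$. Both tend to zero, because $[F^j]\to0$. Thus $\bar x$ is an infeasible stationary point of index $0$. This contradicts Theorem 3.1 for $N=1$. ■

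**Corollary 6.1** *Under the assumptions of Section 5, there is one polynomial $\omega$, positive on $S$, such that the conclusion of Theorem 6.1 holds for $\omega\psi_1$ and every $N$, whatever the topology of $C$. In Example 4.1, the conclusion holds for $\|X^TX-I\|_F$ itself, for all $p\le m$ and all $N$.*

**Proof.** Combine Theorem 6.1 with the case $N=1$ of Theorem 5.1 and of Example 4.1. ■
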